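\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lame}{\lambda_{\mathrm{ess}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[On the largest classes of QCQP with a KKT characterization]{On the largest classes of QCQP problems in Hilbert spaces with a KKT characterization of global minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

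\begin{abstract}
We classify the classes of quadratically constrained quadratic programs, closed under nonnegative combinations and renaming of variables, in which KKT-type conditions characterize global optimality. For real variables, a class containing a strictly convex function of one variable has this property if and only if all its members are convex or, after a common translation and reflection, all are given by $Z$-matrices. For variables in a separable Hilbert space, and classes containing the squared norm and the squared distance, the property is equivalent to the existence of a convex set without lines that is invariant under the gradient flows restricted to its span, together with a spectral inequality. The sufficiency part is a new generalized S-lemma for any number of inequalities. As applications, we identify maximal classes and show that in finite dimension the classes without the property are NP-hard.
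\end{abstract}
\maketitle

\section{Introduction}

In this paper we determine the classes of possibly nonconvex Quadratically Constrained Quadratic Programming (QCQP) problems in which global optimality is equivalent to KKT-type conditions.

All Hilbert spaces are real and separable. A \emph{quadratic functional} on a Hilbert space $E$ has the form
\[
f(x)=\ip{x}{A_fx}+2\ip{b_f}{x}+c_f,
\]
where $A_f$ is bounded and self-adjoint, $b_f\in E$ and $c_f\in\R$. Given quadratic functionals $f_0,\dots,f_m$, we consider
\begin{equation}\label{QCQP}\tag{QCQP}
\text{Minimize}_{x\in E}\ f_0(x)\quad\text{s.t.}\quad f_k(x)\le0,\quad k=1,\dots,m.
\end{equation}
A feasible point $x^*$ satisfies the KKT conditions if, for some $\gamma\in\R^m_+$,
\begin{equation}\label{KKT}\tag{KKT}
\begin{aligned}
&\text{(i)}&&\nabla\big(f_0+\textstyle\sum_{k=1}^m\gamma_kf_k\big)(x^*)=0,\\
&\text{(ii)}&&\gamma_kf_k(x^*)=0,\quad k=1,\dots,m,\\
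&\text{(iii)}&&A_{f_0}+\textstyle\sum_{k=1}^m\gamma_kA_{f_k}\succeq0.
\end{aligned}
\end{equation}
Together these conditions are equivalent to
\begin{equation}\label{lag}
f_0(x)+\sum_{k=1}^m\gamma_kf_k(x)\ge f_0(x^*)\qquad\forall\,x\in E,
\end{equation}
so they always imply global optimality. The converse holds if there is a Slater point (a point where $f_1,\dots,f_m$ are all negative) and the \emph{generalized image set}
\begin{equation}\label{GIS}\tag{GIS}
\Omega:=\{(f_0(x),\dots,f_m(x))\mid x\in E\}+\operatorname{int}\R^{m+1}_+
\end{equation}
is convex \cite{JLL,BB}. The case $m=1$ is the classical S-lemma \cite{PT}.

Bednarczuk and Bruccola \cite{BB} discuss three families for which \eqref{GIS} is convex for every $m$. The first consists of the convex functionals. The second consists of the \emph{$Z$-functionals} on $\R^n$, for which the entries of $b_f$ and the off-diagonal entries of $A_f$ are nonpositive \cite{JLL}; see also \cite{KK}. The third consists of the \emph{scalar} functionals, with $A_f=a_fI$, provided the vectors $b_{f_k}$ do not span the space \cite{BB}; see also \cite{Beck}. The paper \cite{BB} ends by asking for the largest class of QCQP problems in which \eqref{KKT} characterizes global optimality.

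Many further sufficient conditions for hidden convexity are known. They involve sign patterns \cite{SL,CD}, a suitable lowest eigenvector \cite{JL,Huy}, or repeated eigenvalues \cite{WK}. In infinite dimension they involve shift invariance \cite{Yak,MT} or the bottom of the spectrum \cite{Mat1,Mat2}. Separable combinations of exact problems are studied in \cite{KKA}. For a single problem, \cite{WK} gives a necessary and sufficient condition for convex hull exactness under a facial assumption. We know of no earlier result showing that a list of classes is complete.

The question of \cite{BB} requires a notion of class, since the set of all favourable instances is trivially the largest one. We use closure properties that the three families share.

\begin{definition}\label{def:class}
A set $\cF$ of quadratic functionals on $E$ has the \emph{KKT property} if, for all $m\ge1$ and $f_0,\dots,f_m\in\cF$ admitting a Slater point, every global minimizer of \eqref{QCQP} satisfies \eqref{KKT}.

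A \emph{class} over a Hilbert space $H\ne\{0\}$ is a sequence $\cC=(\cC_N)_{N\ge1}$ such that
\begin{enumerate}
\item $\cC_N$ is a convex cone of quadratic functionals on $H^N$ containing all constants;
\item if $f\in\cC_r$ and $i_1,\dots,i_r\le N$ are distinct, then $f(x_{i_1},\dots,x_{i_r})\in\cC_N$.
\end{enumerate}
It is a \emph{KKT class} if every $\cC_N$ has the KKT property.
\end{definition}

Every set of quadratic functionals generates a class. For $H=\R$ we assume only that the class contains a strictly convex function of one variable, so that variables can be bounded. We prove that the largest such KKT classes are exactly the convex functionals and the translates and reflections of the $Z$-functionals.

For general $H$ we assume that distances between variables can also be bounded.

\begin{assumption}\label{metric}
$\|x_1\|^2\in\cC_1$ and $\|x_1-x_2\|^2\in\cC_2$.
\end{assumption}

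Our main result, Theorem~\ref{th:main}, says that such a class is a KKT class if and only if its members are \emph{adapted} to a single closed convex set $C\subset H$ containing no line. Roughly, the gradient flows along the span of $C$ leave $C$ invariant, and a negative isolated lowest eigenvalue of finite multiplicity always has an eigenvector in that span. The three families above correspond to a point, an orthant and a ray. Any other convex set without lines can be used as well. The classical proofs write down a point that dominates a convex combination of two image points. Our proof needs no such formula.

The necessity proof borrows the notions of polymorphism and core from constraint satisfaction \cite{JCG,TZ}, and the resulting dichotomy is modelled on Schaefer's \cite{Sch}. The idea of finding a retraction in a weakly compact semigroup of nonexpansive maps goes back to Bruck \cite{Bru}.

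Section~\ref{sec:prel} collects preliminaries. Section~\ref{sec:suff} proves the generalized S-lemma, Theorem~\ref{th:S}. Section~\ref{sec:nec} proves its converse and Theorem~\ref{th:main}. Section~\ref{sec:largest} treats real variables (Theorem~\ref{th:real}), maximal classes with spherical constraints (Theorem~\ref{th:cones}) and complexity (Theorem~\ref{th:NP}).

\section{Preliminaries}\label{sec:prel}

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. The metric projection onto a closed convex set $D$ is $\Pi_D$. For a self-adjoint operator $A$ on $E$ and a closed subspace $V$, put
\begin{gather*}
\lambda_V(A):=\inf\{\ip{x}{Ax}\mid x\in V,\ \|x\|=1\},\qquad\lambda(A):=\lambda_E(A),\\
\lame(A):=\inf\{\liminf_j\ip{x_j}{Ax_j}\mid\|x_j\|=1,\ x_j\rightharpoonup0\},
\end{gather*}
with $\inf\emptyset=+\infty$. The number $\lame(A)\ge\lambda(A)$ is the bottom of the essential spectrum. Compact perturbations do not change it, and it is $+\infty$ in finite dimension.

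If $z_j\rightharpoonup0$, then $f(x+z_j)=f(x)+\ip{z_j}{A_fz_j}+o(1)$. Hence $\lame(A_f)\ge0$ if and only if $f$ is weakly lower semicontinuous on bounded sets. We then call $f$ \emph{wlsc}.

\subsection{Separation, mixtures and idempotents}

\begin{theorem}[\cite{JLL,BB}]\label{th:sep}
Let \eqref{GIS} be convex. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] there is $x\in E$ with $f_k(x)<0$ for $k=0,\dots,m$;
\item[(ii)] there is $\gamma\in\R^{m+1}_+\setminus\{0\}$ with $\sum_{k=0}^m\gamma_kf_k\ge0$ on $E$.
\end{enumerate}
If \eqref{QCQP} has a Slater point, every global minimizer satisfies \eqref{KKT}.
\end{theorem}

\begin{proof}
The statements exclude each other. If (i) fails, separating $0$ from the open convex set $\Omega$ gives (ii). If $x^*$ is a global minimizer, then (i) fails for $f_0-f_0(x^*),f_1,\dots,f_m$. The Slater point forces $\gamma_0>0$, which gives \eqref{lag}.
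\end{proof}

A \emph{mixture} in $E$ is a step function $X:[0,1)\to E$, and $\Ex$ denotes its integral. Points of $E$ are identified with constant mixtures. For $F=(f_0,\dots,f_m)$, the vectors $\Ex F(X)$ form the convex hull of $F(E)$. Therefore \eqref{GIS} is convex if and only if, for all mixtures $X$ and all $v\in\R^{m+1}$,
\begin{equation}\label{mix}
\Ex F(X)<v\quad\Longrightarrow\quad F(x)<v\ \text{ for some }x\in E.
\end{equation}

\begin{theorem}[Ellis--Numakura, {\cite[Theorem 2.5]{HS}}]\label{th:EN}
Let $\mathcal J$ be a nonempty compact Hausdorff space with an associative product such that $S\mapsto ST$ is continuous for every $T\in\mathcal J$. Then $TT=T$ for some $T\in\mathcal J$.
\end{theorem}

\subsection{Invariant convex sets}

Let $D\subset E$ be nonempty, closed and convex. Its normal cone at $p\in D$ is $N_D(p):=\{n\mid\ip{n}{x-p}\le0\ \ \forall\,x\in D\}$.

\begin{definition}
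A quadratic functional $f$ \emph{preserves} $D$ if $\ip{\nabla f(p)}{n}\ge0$ for all $p\in D$ and $n\in N_D(p)$.
\end{definition}

This is the tangency condition for invariance of $D$ under $\dot x=-\nabla f(x)$. The functionals preserving $D$ form a convex cone, which contains $\|\cdot-z\|^2$ for every $z\in D$. If $Q$ is a closed convex cone with dual $Q^*:=\{q\mid\ip{q}{p}\ge0\ \ \forall\,p\in Q\}$, then $f$ preserves $Q$ if and only if
\begin{equation}\label{cone}
-b_f\in Q\quad\text{and}\quad\ip{A_fp}{q}\le0\ \text{ whenever }p\in Q,\ q\in Q^*,\ \ip pq=0.
\end{equation}
The second condition is cross-positivity of $-A_f$ in the sense of \cite{SV}. Parts (i) and (ii) of the next lemma are the standard resolvent criterion, cf.\ \cite{Bre}.

\begin{lemma}\label{lem:inv}
\begin{enumerate}
\item[(i)] If $f$ is strongly convex and preserves $D$, its minimizer lies in $D$.
\item[(ii)] If the minimizer of $\tau f+\|\cdot-z\|^2$ lies in $D$ for every $z\in D$ and all small $\tau>0$, then $f$ preserves $D$.
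\item[(iii)] Let $0\in D$ and put
\begin{equation}\label{LCV}
L:=\{v\mid\R v\subset D\},\qquad C:=D\cap L^\perp,\qquad V:=\overline{\operatorname{span}}\,C.
\end{equation}
Then $C$ contains no line. If $f$ preserves $D$, then $A_fV\subset V$ and $f|_V$ preserves $C$ in the space $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p$ minimize $f$ over $D$. Then $-\nabla f(p)\in N_D(p)$, so $-\|\nabla f(p)\|^2\ge0$.

(ii) The minimizer $p_\tau$ satisfies $p_\tau-z=-\frac\tau2\nabla f(p_\tau)$ and tends to $z$ as $\tau\to0$. For $n\in N_D(z)$ we get $\ip{\nabla f(p_\tau)}{n}\ge0$, and we pass to the limit.

(iii) Since $D$ is closed and convex, $L$ is a closed subspace, $D+L=D$, and every line in $D$ has its direction in $L$. So $D=C+L$, the set $C$ contains no line, and $W:=V\oplus L$ is the closed span of $D$.

If $n\perp W$, then $\pm n\in N_D(p)$, so $\ip{A_fp+b_f}{n}=0$ for all $p\in D$, including $p=0$. Hence $A_fW\subset W$.

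Let $v\in L$. Since $N_D(p+tv)=N_D(p)$ for all $t\in\R$, the vector $A_fv$ is orthogonal to every normal of $D$. Take $w\in\R A_fv$, $p=\Pi_Dw$ and $n=w-p\in N_D(p)$. Then $\|n\|^2=\ip nw+\ip n{0-p}\le0$, so $w\in D$. Hence $A_fL\subset L$.

By self-adjointness, $V=W\cap L^\perp$ is invariant. Finally, a vector of $V$ normal to $C$ at $p$ is normal to $D$ at $p$.
\end{proof}

\section{Global minima characterization for (QCQP) adapted to a convex set}\label{sec:suff}

Call a set $C\subset E$ \emph{admissible} if it is closed and convex, contains $0$, and contains no line. It need not be a cone or have interior points.

\begin{definition}\label{def:adapted}
Let $C$ be admissible, with closed span $V$. A quadratic functional $f$ is \emph{adapted to $C$} if
\begin{enumerate}
\item[(A1)] $A_fV\subset V$ and $f|_V$ preserves $C$ in the space $V$;
\item[(A2)] $\lambda(A_f)\ge\min\{0,\lambda_V(A_f),\lame(A_f)\}$.
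\end{enumerate}
\end{definition}

Given (A1), condition (A2) fails exactly when $\lambda(A_f)$ is a negative isolated eigenvalue of finite multiplicity with no eigenvector in $V$. It holds automatically if $V=E$.

We first construct an auxiliary objective for which a Lagrangian can have at most one minimizer.

\begin{lemma}\label{lem:h}
Let $C$ be admissible. There is a strongly convex quadratic functional $h\ge0$ with the following property. If $f$ is adapted to $C$ and $f+h$ attains its minimum on $E$, then $A_{f+h}$ is injective.
\end{lemma}

\begin{proof}
Let $(p_j)$ be a dense sequence in $C$. Choose $\alpha_j>0$ with $\sum\alpha_j=1$ and $\sum\alpha_j\|p_j\|<\infty$, and put $u:=\sum\alpha_jp_j\in C$. Then
\begin{equation}\label{strict}
\ip{n}{p-u}>0\qquad\forall\,p\in C,\quad 0\ne n\in N_C(p)\cap V.
\end{equation}
Indeed, all the numbers $\ip n{p-p_j}$ are nonnegative. If they all vanished, $\ip n\cdot$ would be constant on $C$, hence zero on $V$.

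Let $K\succeq0$ be a compact operator with kernel $V$, and define
\[
h(x):=\|x-u\|^2+\ip x{Kx}.
\]
Suppose that $g:=f+h$ attains its minimum. Then $B:=A_f+I+K\succeq0$, so $\lambda_V(A_f)\ge-1$ and $\lame(A_f)\ge-1$. By (A2), $A_f+I\succeq0$. Hence $\ker B\subset\ker K=V$.

By (A1), $B$ leaves $V$ and $V^\perp$ invariant. So $g|_V$ attains its minimum, on an affine subspace $M=y+\ker B$. Moreover $g|_V=f|_V+\|\cdot-u\|^2$ preserves $C$. For $z\in C$ and $\kappa>0$, Lemma~\ref{lem:inv}(i) applied to $g|_V+\kappa\|\cdot-z\|^2$ gives
\[
y+\kappa(B+\kappa I)^{-1}(z-y)\in C.
\]
By the spectral theorem these points tend to $\Pi_Mz$ as $\kappa\to0$. Thus $\Pi_MC\subset M\cap C$, and in particular $M\cap C\neq\emptyset$.

Now let $z\in M$, $p:=\Pi_{M\cap C}z$ and $n:=z-p\in\ker B$. For $x\in C$ we have $\ip n{x-p}=\ip n{\Pi_Mx-p}\le0$, so $n\in N_C(p)\cap V$. Since $p$ minimizes $g|_V$,
\[
0=\ip{\nabla g(p)}n=\ip{\nabla f(p)}n+2\ip{p-u}n\ge2\ip{p-u}n.
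\]
By \eqref{strict}, $n=0$. Therefore $M\subset C$. As $C$ contains no line, $\ker B=\{0\}$.
\end{proof}

\begin{theorem}[Generalized S-lemma]\label{th:S}
Suppose that all nonnegative combinations of $f_0,\dots,f_m$ are adapted to the same admissible set $C$. Then \eqref{GIS} is convex. Consequently the alternative of Theorem~\ref{th:sep} holds, and if there is a Slater point, a feasible point is a global minimizer of \eqref{QCQP} if and only if it satisfies \eqref{KKT}.
\end{theorem}

\begin{proof}
We verify \eqref{mix}. Let $\Ex F(X)<v$ and choose $w$ with $\Ex F(X)<w<v$. With $h$ from Lemma~\ref{lem:h}, put
\[
\mu:=\inf\{\Ex h(Y)\mid Y\text{ a mixture},\ \Ex F(Y)\le w\}\in[0,\infty).
\]
The vectors $(\Ex h(Y),\Ex F(Y))$ form a convex set, and $X$ is strictly feasible. By separation there is $\gamma\in\R_+^{m+1}$ such that
\[
g:=h+\sum_{k=0}^m\gamma_k(f_k-w_k)\ge\mu\quad\text{on }E.
\]
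Being bounded below, $g$ is convex.

Let $(Y_j)$ be a minimizing sequence. Then $\Ex g(Y_j)\to\mu$ and $\Ex\|Y_j\|^2$ is bounded, so we may assume $\Ex Y_j\rightharpoonup y$. Jensen's inequality and weak lower semicontinuity give $g(y)=\mu$. Thus
\[
g(x)=\mu+\ip{x-y}{B(x-y)},
\]
where $B\succeq0$ is injective by Lemma~\ref{lem:h}.

Define finite rank operators $\Sigma_j\succeq0$ by $\ip z{\Sigma_jz}=\Ex\ip z{Y_j-y}^2$. Their traces are bounded, $\tr(B\Sigma_j)\to0$, and
\begin{equation}\label{second}
f_k(y)+\tr(A_{f_k}\Sigma_j)=\Ex f_k(Y_j)+o(1)\le w_k+o(1).
\end{equation}
The Cauchy--Schwarz inequality for the form of $B$ gives
\[
\ip{Bz}{\Sigma_jBz}\le\ip z{Bz}\tr(B\Sigma_j)\to0\qquad\forall\,z\in E.
\]
Since $B$ has dense range, $\Sigma_j\to0$ in the weak operator topology. The sequence is bounded in the Hilbert--Schmidt norm, so it also tends to $0$ weakly in the Hilbert--Schmidt space.

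Let $\varepsilon>0$. By Mazur's lemma and \eqref{second}, some finite convex combination $\Sigma$ of the $\Sigma_j$ with large indices satisfies
\[
\|\Sigma\|_{\mathrm{HS}}\le\varepsilon,\qquad f_k(y)+\tr(A_{f_k}\Sigma)\le w_k+\varepsilon,\quad k=0,\dots,m.
\]
Let $s_1,\dots,s_r$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. Take independent uniform random signs $\xi_i$ and put $Z:=y+\sum_i\xi_i\sqrt{s_i}\,e_i$. The mean of $f_k(Z)$ is $f_k(y)+\tr(A_{f_k}\Sigma)\le w_k+\varepsilon$. Its variance is
\[
\sum_is_i\ip{\nabla f_k(y)}{e_i}^2+2\sum_{i\ne l}s_is_l\ip{e_i}{A_{f_k}e_l}^2
\le\varepsilon\|\nabla f_k(y)\|^2+2\varepsilon^2\|A_{f_k}\|^2,
\]
where we used $2s_is_l\le s_i^2+s_l^2$. Since $w<v$, Chebyshev's inequality shows that $F(Z)<v$ with positive probability when $\varepsilon$ is small. This proves \eqref{mix}.
\end{proof}

\begin{example}
Let $C=\{0\}$. Then $f$ is adapted if and only if it is convex or $\lambda(A_f)=\lame(A_f)$. This covers convex problems, and scalar problems in infinite dimension. Spectral conditions of this kind are due to Matveev \cite{Mat1,Mat2}, and we claim no novelty for this case.
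\end{example}

\begin{example}
Let $v\neq0$ satisfy $A_{f_k}v=\lambda(A_{f_k})v$ and $\ip{b_{f_k}}v\le0$ for all $k$. Then Theorem~\ref{th:S} applies with $C=\R_+v$. This contains the finite-dimensional scalar case of \cite{BB}. With the origin at the centre of the ball, it also contains the trust-region results of \cite[Theorem 2.1]{JL} and \cite[Proposition 3.2]{Huy}.
\end{example}

\begin{example}\label{ex:circ}
If $C$ spans a dense subspace, the only hypothesis is that each $f_k$ preserves $C$. By \eqref{cone}, $C=\R^n_+$ gives the $Z$-functionals of \cite{JLL}. For another choice, fix a unit vector $e$ and $\theta\in[\pi/4,\pi/2)$, and let $P_\theta:=\{x\mid\ip ex\ge\|x\|\cos\theta\}$. Then $P_\theta^*=P_{\pi/2-\theta}\subset P_\theta$. By \eqref{cone}, the theorem applies to any number of functionals
\[
a\|x\|^2-\sum_{j=1}^r\ip{u_j}x\ip{v_j}x-\ip px+c,\qquad a,c\in\R,\quad u_j,v_j\in P_\theta^*,\quad p\in P_\theta.
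\]
\end{example}

\section{Global minima characterization for classes of (QCQP)}\label{sec:nec}

We now show that Theorem~\ref{th:S} accounts for every KKT class satisfying Assumption~\ref{metric}. The set $C$ will be obtained from a nonlinear mean for which the class satisfies Jensen's inequality.

\begin{lemma}\label{lem:round}
Let $\cF$ be a convex cone of quadratic functionals on $E$ that contains the constants and $\|\cdot\|^2$ and has the KKT property. For every mixture $X$ there is $x\in E$ such that $f(x)\le\Ex f(X)$ for all wlsc $f\in\cF$.
\end{lemma}

\begin{proof}
Put $f_1:=\|\cdot\|^2-\Ex\|X\|^2$. The ball $\{f_1\le0\}$ is weakly compact. So it suffices to solve $f_1\le0,\dots,f_m\le0$ for any wlsc $f_2,\dots,f_m\in\cF$, normalized so that $\Ex f_k(X)=0$.

We use induction on $m$. For $m=1$ take $x=0$. Suppose the first $m$ inequalities have a common solution, and let $\varepsilon>0$. The problem of minimizing $f_{m+1}$ subject to $f_k-\varepsilon\le0$, $k\le m$, has a Slater point. By weak compactness it has a minimizer $x_\varepsilon$. By \eqref{lag}, for some $\gamma\in\R^m_+$,
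\[
f_{m+1}+\sum_{k=1}^m\gamma_k(f_k-\varepsilon)\ge f_{m+1}(x_\varepsilon)\quad\text{on }E.
\]
Integrating along $X$ gives $f_{m+1}(x_\varepsilon)\le0$. A weak cluster point of $x_\varepsilon$ as $\varepsilon\to0$ solves all $m+1$ inequalities.
\end{proof}

Let $\cX\supset H$ be the set of mixtures in $H$.

\begin{lemma}\label{lem:T}
Let $\cC$ be a KKT class over $H$ with $\|x_1\|^2\in\cC_1$. There is a map $T:\cX\to H$ such that $T\circ T=T$ and
\begin{equation}\label{jensen}
f(TX_1,\dots,TX_N)\le\Ex f(X_1,\dots,X_N)
\end{equation}
for all $N$, all wlsc $f\in\cC_N$ and all $X_1,\dots,X_N\in\cX$.
\end{lemma}

\begin{proof}
Give the ball $B_X:=\{x\in H\mid\|x\|^2\le\Ex\|X\|^2\}$ its weak topology. We first find points $t(X,j)\in B_X$, indexed by $\cX\times\mathbb N$, such that
\begin{equation}\label{labels}
f\big(t(X_1,j_1),\dots,t(X_N,j_N)\big)\le\Ex f(X_1,\dots,X_N)
\end{equation}
whenever $f\in\cC_N$ is wlsc and $j_1,\dots,j_N$ are distinct. Each such inequality defines a closed subset of the compact space $\prod_{(X,j)}B_X$. Finitely many of them involve only finitely many pairs $(X,j)$, say $r$. Assign one variable to each pair and apply Lemma~\ref{lem:round} to $\cC_r$. This solves these inequalities together with the conditions $t(X,j)\in B_X$. By compactness, all of \eqref{labels} can be satisfied at once.

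Let $TX$ be the weak limit of $t(X,j)$ along a fixed free ultrafilter on $\mathbb N$. Taking the limits in $j_N,\dots,j_1$ one after another in \eqref{labels} gives \eqref{jensen}.

So the set $\mathcal J$ of maps satisfying \eqref{jensen} is a nonempty closed subset of the compact space $\prod_XB_X$. If $S,T\in\mathcal J$, then \eqref{jensen} for $S$ at the constant mixtures $TX_i$ shows that $S\circ T\in\mathcal J$. For fixed $T$ the map $S\mapsto S\circ T$ is continuous. Theorem~\ref{th:EN} gives an idempotent element of $\mathcal J$.
\end{proof}

If $C\subset H$ is admissible with closed span $V$, then $C^N\subset H^N$ is admissible with closed span $V^N$.

\begin{theorem}\label{th:main}
For a class $\cC$ over $H$ satisfying Assumption~\ref{metric}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ is a KKT class.
\item[(b)] The set \eqref{GIS} is convex for all $N$, $m$ and $f_0,\dots,f_m\in\cC_N$.
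\item[(c)] There is an admissible set $C\subset H$ such that, for all $N$, every $f\in\cC_N$ is adapted to $C^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:S} gives (c)$\Rightarrow$(b), and Theorem~\ref{th:sep} gives (b)$\Rightarrow$(a). Assume (a) and take $T$ from Lemma~\ref{lem:T}. We let $T$ act on tuples coordinatewise. By Assumption~\ref{metric},
\begin{equation}\label{nonexp}
T0=0,\qquad\|TX-TY\|^2\le\Ex\|X-Y\|^2\quad\forall\,X,Y\in\cX.
\end{equation}
The set $D:=\{x\in H\mid Tx=x\}$ is the fixed point set of a nonexpansive map of $H$, so it is closed and convex. It contains $0$, and $T(\cX)=D$ because $T$ is idempotent. Define $L$, $C$ and $V$ by \eqref{LCV}. Then $C$ is admissible. Fix $f\in\cC_N$.

\emph{Proof of} (A1). Let $\tau>0$ satisfy $\tau\|A_f\|\le\frac12$. The functional
\[
\varphi(x,z):=\tau f(x)+\|x-z\|^2+\|z\|^2,\qquad x,z\in H^N,
\]
belongs to $\cC_{2N}$. It is convex, hence wlsc, because $\|x-z\|^2+\|z\|^2\ge\frac12\|x\|^2$. Let $z\in D^N$ and let $x$ be the unique minimizer of $\varphi(\cdot,z)$. By \eqref{jensen},
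\[
\varphi(Tx,z)=\varphi(Tx,Tz)\le\varphi(x,z).
\]
Hence $Tx=x$, that is, $x\in D^N$. By Lemma~\ref{lem:inv}(ii), $f$ preserves $D^N$. The sets associated with $D^N$ by \eqref{LCV} are $L^N$, $C^N$ and $V^N$, so Lemma~\ref{lem:inv}(iii) gives (A1).

\emph{Proof of} (A2). Put $\mu:=-\min\{0,\lambda_{V^N}(A_f),\lame(A_f)\}\ge0$ and $g:=f+\mu\|\cdot\|^2\in\cC_N$. Then $g$ is wlsc and convex on $V^N$. We must show that $A_g\succeq0$.

Let $\sigma$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For $x\in H^N$ and $t>0$ put $y_i:=T(t\sigma x_i)\in D$. Every $p\in L$ is fixed by $T$, so \eqref{nonexp} gives
\begin{equation}\label{perp}
\|y_i-p\|^2\le t^2\|x_i\|^2+\|p\|^2\qquad\forall\,p\in L.
\end{equation}
As $L$ is a subspace, this forces $y_i\perp L$ and $\|y_i\|\le t\|x_i\|$. In particular $y\in C^N$, so $\ip y{A_gy}\ge0$. By \eqref{jensen},
\begin{equation}\label{blow}
t^2\ip x{A_gx}+c_g=\Ex g(t\sigma x)\ge g(y)\ge c_g-2t\|b_g\|\,\|x\|.
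\end{equation}
Dividing by $t^2$ and letting $t\to\infty$ gives $\ip x{A_gx}\ge0$.
\end{proof}

Condition (A2) is not linear in $f$. In finite dimension it can be replaced by linear conditions, which need only be checked on generators of the class.

\begin{corollary}
Let $\dim H<\infty$ and let $\cC$ satisfy Assumption~\ref{metric}. Then $\cC$ is a KKT class if and only if there are an admissible set $C$, with span $V$, and a nonexpansive map $\rho:H\to V$ with $\rho(0)=0$, such that every $f\in\cC_N$ satisfies \textup{(A1)} for $C^N$ and
\begin{equation}\label{kato}
\ip{\rho(x)}{A_f\rho(x)}\le\ip x{A_fx}\qquad\forall\,x\in H^N.
\end{equation}
Here $\rho$ acts coordinatewise.
\end{corollary}

\begin{proof}
Since $\|\rho(x)\|\le\|x\|$, inequality \eqref{kato} implies (A2). Conversely, in the preceding proof let $\rho(z)$, $z\in H$, be the limit of the bounded sequence $T(j\sigma z)/j\in V$ along a fixed free ultrafilter. By \eqref{nonexp}, $\rho$ is nonexpansive and $\rho(0)=0$. Dividing $f(T(j\sigma x))\le j^2\ip x{A_fx}+c_f$ by $j^2$ and passing to the limit gives \eqref{kato}.
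\end{proof}

\begin{remark}
Copies of $H$ are not needed if trust regions may be recentred at computed solutions. Let $\cF$ be a convex cone of quadratic functionals on a single space $E$, containing the constants. Suppose that the convex set $D_0:=\{p\mid\|\cdot-p\|^2\in\cF\}$ contains $0$, contains the minimizer of every strongly convex member of $\cF$, and spans a dense subspace. Then $\cF$ has the KKT property if and only if all its members are adapted to one admissible set.

Sufficiency is Theorem~\ref{th:S}. For necessity, every member preserves $D:=\overline{D_0}$ by Lemma~\ref{lem:inv}(ii), since the minimizer there depends continuously on $z$. So (A1) holds, with $V=L^\perp$. Lemma~\ref{lem:round} applied to $t\sigma x$ gives a point $y$ with $g(y)\le\Ex g(t\sigma x)$ and $\|y-p\|^2\le t^2\|x\|^2+\|p\|^2$ for all $p\in D$. As in \eqref{perp}, $y\in V$, and \eqref{blow} proves (A2).
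\end{remark}

\section{The largest classes}\label{sec:largest}

A KKT class is \emph{maximal} if no other KKT class over the same space contains it.

\subsection{Real variables}

For $a\in\R$ and $s\in\{1,-1\}$, let $\cZ_{a,s}$ be the class over $\R$ of all $f$ such that $x\mapsto f(a\mathbf1+sx)$ is a $Z$-functional. Assumption~\ref{metric} is not needed in this subsection.

\begin{theorem}\label{th:real}
Let $\cC$ be a class over $\R$ such that $\cC_1$ contains a strictly convex function. Then $\cC$ is a KKT class if and only if all its members are convex or $\cC\subset\cZ_{a,s}$ for some $a$ and $s$. The class of convex functionals and each $\cZ_{a,s}$ are maximal.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:S}, with $C=\{0\}$ or, after the change of variables, $C=\R^N_+$.

For necessity, translate all variables by the same amount so that $x_1^2\in\cC_1$, and take $T$ from Lemma~\ref{lem:T}. Let $\mathcal U$ be the convex cone of all quadratic $g:\R\to\R$ with $g(TX)\le\Ex g(X)$ for every $X\in\cX$. Put $J:=\{p\in\R\mid(\cdot-p)^2\in\mathcal U\}$. Then $p\in J$ means
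\begin{equation}\label{J}
(TX)^2-2p\,TX\le\Ex X^2-2p\,\Ex X\qquad\forall\,X\in\cX.
\end{equation}
So $J$ is a closed interval containing $0$. Taking $X=p$ shows that $Tp=p$ for $p\in J$.

Let $f\in\cC_N$, $A_f=(a_{ij})$ and $p\in J^N$. Freeze all variables except the $i$-th at the values $p_j$. By \eqref{jensen}, the resulting function $g$ belongs to $\mathcal U$. For small $\tau>0$, the member $\tau g+(\cdot-p_i)^2$ of $\mathcal U$ is a positive multiple of some $(\cdot-p')^2$ plus a constant. Hence its minimizer $p'$ lies in $J$, and
\begin{equation}\label{ends}
\partial_if(p)\le0\ \text{ if }p_i=\min J,\qquad\partial_if(p)\ge0\ \text{ if }p_i=\max J.
\end{equation}

\emph{Case 1: $J=\R$.} By \eqref{J}, $TX=\Ex X$. Then \eqref{jensen} says that every $f$ is convex.

\emph{Case 2: $J=a+s\R_+$.} By \eqref{ends}, $\tilde f(x):=f(a\mathbf1+sx)$ satisfies $\partial_i\tilde f(x)\le0$ whenever $x\ge0$ and $x_i=0$. Thus $f\in\cZ_{a,s}$.

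\emph{Case 3: $J=[a,a']$ with $a<a'$.} Fix $i$. Let $p$ be the vertex of $J^N$ with $p_j=a$ exactly when $j\ne i$ and $a_{ij}>0$, and let $q$ be the opposite vertex. By \eqref{ends},
\[
0\le\partial_if(p)-\partial_if(q)=2(a'-a)\Big(a_{ii}-\sum_{j\ne i}|a_{ij}|\Big).
\]
So $A_f$ is diagonally dominant with nonnegative diagonal, and every $f$ is convex.

\emph{Case 4: $J=\{0\}$.} By \eqref{ends}, $b_f=0$ for every member $f$. Suppose that some member $f$ is not convex, and let $v$ be an eigenvector for $\lambda:=\lambda(A_f)<0$. For $Z\in\cX$ put $y_i:=T(v_iZ)$. By \eqref{jensen},
\[
\lambda\|y\|^2\le\ip y{A_fy}\le\lambda\|v\|^2\,\Ex Z^2,\qquad y_i^2\le v_i^2\,\Ex Z^2.
\]
Hence $y_i^2=v_i^2\,\Ex Z^2$ for all $i$. Since some $v_i\ne0$, we get $(TX)^2=\Ex X^2$ for all $X\in\cX$.

Among three step functions that are orthonormal in $L^2(0,1)$, two therefore satisfy $TX=TY\in\{1,-1\}$. Now take any member of $\cC$. Insert $X$ and $Y$ in positions $i\ne j$ of \eqref{jensen}, and $0$ elsewhere. This gives $a_{ii}+a_{jj}+2a_{ij}\le a_{ii}+a_{jj}$. Thus $\cC\subset\cZ_{0,1}$.

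For maximality it remains to see that none of the listed classes contains another. Only the convex class contains both $x_1$ and $-x_1$. Only $\cZ_{a,s}$ contains $(x_1-a)^2$, $-(x_1-a)^2$ and $-sx_1$.
\end{proof}

\begin{remark}
Some boundedness hypothesis is necessary. The constants and the functionals with $\ip{\mathbf1}{A_f\mathbf1}<0$ form a KKT class for a trivial reason: every feasible problem with a nonconstant objective is unbounded below.
\end{remark}

\subsection{Classes with spherical constraints}

Let $C\subset H$ be admissible with dense span, and let $\cZ(C)$ consist of all functionals on $H^N$, $N\ge1$, that preserve $C^N$. Normal cones of a product are products of normal cones. Hence $\cZ(C)$ is a class satisfying Assumption~\ref{metric}, and by Theorem~\ref{th:S} it is a KKT class.

Call $\cC$ \emph{irreducible} if $\{0\}$ and $H$ are the only closed subspaces $S$ with $A_fS^N\subset S^N$ for all $N$ and $f\in\cC_N$. For such a class, $V=\{0\}$ or $V=H$ in Theorem~\ref{th:main}. In finite dimension, an irreducible KKT class satisfying Assumption~\ref{metric} therefore consists of convex functionals or lies in some $\cZ(C)$.

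We can say more when the class contains $-\|x_1\|^2$, as the scalar functionals do. Call a closed convex cone $P$ \emph{obtuse} if $P\cap(-P)=\{0\}$ and $P^*\subset P$. Then $P^*$ and $P$ have dense span.

\begin{theorem}\label{th:cones}
\begin{enumerate}
\item[(i)] Let $\cC$ be an irreducible KKT class satisfying Assumption~\ref{metric}. Suppose that it contains $-\|x_1\|^2$ and some $f$ with $\lambda(A_f)<\lame(A_f)$. Then $\cC\subset\cZ(P)$ for an obtuse cone $P$.
\item[(ii)] For every obtuse cone $P$, the class $\cZ(P)$ satisfies the hypotheses of \textup{(i)} and is maximal. Different cones give different classes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $C$ from Theorem~\ref{th:main}. After subtracting a multiple of $\|\cdot\|^2$ from $f$, we have $\lambda(A_f)<\min\{0,\lame(A_f)\}$. By (A2), $V\ne\{0\}$, so $V=H$. For $z\in C$, the minimizer $2z$ of $\|\cdot-z\|^2-\frac12\|\cdot\|^2$ lies in $C$ by Lemma~\ref{lem:inv}(i). Thus $C$ is a cone. Put $P:=\overline{C+C^*}$, so that $P^*=C\cap C^*\subset P$.

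Let $g\in\cC_N$. By \eqref{cone}, its quadratic part preserves $C^N$. By Lemma~\ref{lem:inv}(i), the operators $(I+\tau A_g)^{-1}$ leave $C^N$ invariant for small $\tau>0$. Being self-adjoint, they also leave $(C^*)^N$ invariant, and hence $P^N$ and $(P^*)^N$. By Lemma~\ref{lem:inv}(ii), the quadratic part of $g$ preserves $P^N$ and $(P^*)^N$. Since $-b_g\in C^N\subset P^N$, the functional $g$ preserves $P^N$.

For $0\ne x\in C$, Moreau's decomposition gives $\Pi_{C^*}x=x+\Pi_C(-x)\in P^*$. This vector is nonzero because $-x\notin C$. By Lemma~\ref{lem:inv}(iii) and irreducibility, $P^*$ has dense span. Hence $P\cap(-P)=\{0\}$.

(ii) By \eqref{cone}, $\cZ(P)$ contains $-\|x_1\|^2$ and $-\ip u{x_1}^2$ for all $u\in P^*$. The latter has $\lambda<\lame$ if $u\ne0$. If a closed subspace $S$ is invariant under all the operators $x\mapsto\ip uxu$, $u\in P^*$, then $P^*\subset S\cup S^\perp$. By convexity $P^*$ lies in one of these two subspaces, so $S=H$ or $S=\{0\}$. Thus $\cZ(P)$ satisfies the hypotheses of (i), and so does every KKT class $\cC\supset\cZ(P)$.

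By (i), $\cZ(P)\subset\cC\subset\cZ(P')$ with $P'$ obtuse. The linear members of $\cZ(P)_1$ are exactly $-\ip p{x_1}$, $p\in P$. So the class determines $P$, and $P\subset P'$.

Let $p\in P'$ and let $u\in P^*$ be a unit vector. For $0<\tau<1$, Lemma~\ref{lem:inv}(i) applied to $\|\cdot-p\|^2-\tau\ip u\cdot^2$ gives
\[
p+\frac\tau{1-\tau}\ip upu\in P'.
\]
Rescaling and letting $\tau\to1$ yields $\ip upu\in P'$. As $u\in P'$ and $P'$ contains no line, $\ip up\ge0$. Hence $P'\subset P^{**}=P$, and $\cC=\cZ(P)$.
\end{proof}

\begin{remark}
The spectral hypothesis in (i) is automatic in finite dimension. A class that violates it is adapted to $C=\{0\}$. Every self-dual cone, such as $\R^n_+$ or $L^2_+$, is obtuse, and so are the cones $P_\theta$ of Example~\ref{ex:circ}. Thus there is no single largest class. For $\dim H\ge2$, the cones $P_\theta$ already give a continuum of maximal classes, no two of which are related by an isometry of $H$.
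\end{remark}

\subsection{Complexity of the remaining classes}

Fix a finite subset $\mathcal G$ of a class over $\R^d$ and numbers $R,\eta>0$. An instance of the problem $\mathrm{FEAS}(\mathcal G,R,\eta)$ is a list $\ell_1,\dots,\ell_q$ of functionals of the form $g(x_{i_1},\dots,x_{i_r})$, with $g\in\mathcal G$ and distinct indices. Put
\[
\mathrm{val}:=\min\{\max_l\ell_l(x)\mid\|x_i\|\le R\ \ \forall\,i\}.
\]
The task is to distinguish $\mathrm{val}\le0$ from $\mathrm{val}>\eta$.

\begin{theorem}\label{th:NP}
Let $\cC$ be a class over $\R^d$ with $\|x_1\|^2\in\cC_1$. If $\cC$ is a KKT class, then every problem $\mathrm{FEAS}(\mathcal G,R,\eta)$ is solvable in polynomial time. Otherwise one of these problems is NP-hard.
\end{theorem}

\begin{proof}
Let $\cC$ be a KKT class. The Shor relaxation replaces $\binom1x\binom1x^{\top}$ by a positive semidefinite matrix with upper left entry $1$. Every such matrix is the moment matrix of a mixture. By Lemma~\ref{lem:round}, the relaxation has value $\mathrm{val}$. It minimizes a maximum of linear functions over an explicit compact spectrahedron with known inner and outer radii. The fixed coefficients can be rounded to rationals once and for all. The ellipsoid method \cite{GLS} then computes $\mathrm{val}$ to within $\eta/3$ in polynomial time.

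Now suppose that $\cC$ is not a KKT class. By Theorem~\ref{th:sep}, $\Omega$ is nonconvex for some tuple $F=(f_0,\dots,f_m)$ in some $\cC_r$. Let $S:=\overline\Omega$. Since $S+\operatorname{int}\R_+^{m+1}\subset\Omega$, we have $\Omega=\operatorname{int}S$, so $S$ is nonconvex. Hence there are $u,v\in S$ such that $w(t):=(1-t)u+tv\notin S$ for $0<t<1$. Choose $\eta>0$ with
\begin{equation}\label{gap}
w(t)+2\eta\mathbf1\notin S\qquad\forall\,t\in[\tfrac14,\tfrac34].
\end{equation}
Choose $z^0,z^1\in(\R^d)^r$ with $F(z^0)\le u+\eta\mathbf1$ and $F(z^1)\le v+\eta\mathbf1$, and let $R$ exceed their norms.

The polyhedron
\[
\{(w(t_1),w(t_2),w(t_3))\mid t_i\ge0,\ t_1+t_2+t_3=1\}-\R_+^{3(m+1)}
\]
is described by finitely many inequalities $\ip{a_l}y\le\beta_l$ with $a_l\ge0$ and $\ip{a_l}{\mathbf1}=1$. Let $\mathcal G\subset\cC_{3r}$ consist of the functionals
\[
g_l(z_1,z_2,z_3):=\ip{a_l}{(F(z_1),F(z_2),F(z_3))}-\beta_l-\eta.
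\]

We reduce from positive one-in-three satisfiability, which is NP-complete \cite{Sch}, \cite[LO4]{GJ}. Given triples of distinct Boolean variables, it asks for an assignment making exactly one variable true in each triple. Introduce a block $z_i\in(\R^d)^r$ for each variable, and list the functionals $g_l(z_i,z_j,z_k)$ for each triple $(i,j,k)$.

A satisfying assignment gives $\mathrm{val}\le0$: take $z_i=z^1$ for true variables and $z_i=z^0$ for false ones. Conversely, suppose that all listed functionals are at most $\eta$ at some point. Each set
\[
J_i:=\{t\in[0,1]\mid F(z_i)\le w(t)+2\eta\mathbf1\}
\]
is an interval, and it misses $[\frac14,\frac34]$ by \eqref{gap}. Declare variable $i$ true if $J_i$ meets $(\frac34,1]$. For each triple there are $t_1\in J_i$, $t_2\in J_j$ and $t_3\in J_k$ with sum $1$. Exactly one of them exceeds $\frac34$, so the assignment is satisfying.
\end{proof}

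\section{Conclusions}

Theorems~\ref{th:main} and~\ref{th:real} answer the question of \cite{BB} for classes in the sense of Definition~\ref{def:class} that contain the stated norm functionals. For real variables, convexity and the $Z$-matrix structure are the only possibilities. In Hilbert spaces, every such KKT class is governed by an invariant convex set without lines. By Theorem~\ref{th:NP}, unless $\mathrm P=\mathrm{NP}$, convexity of \eqref{GIS} is also the exact criterion for tractability of a finite-dimensional class.

Conditions that limit the number of constraints or the sparsity graph do not define classes in our sense and lie outside this classification. For $\dim H\ge2$, the description of the KKT classes that do not contain $\|x_1-x_2\|^2$ remains open.

\end{document}
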